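\documentclass[a4paper,USenglish,cleveref]{lipics-v2019}
\hideLIPIcs
\nolinenumbers

\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\Ot}[1]{\tilde{\mathcal{O}}(#1)}
\newcommand{\Om}[1]{\Omega(#1)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}[1]{\mathbf{P}[#1]}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Stot}{S_{\mathrm{tot}}}
\newcommand{\XM}{\mathcal{X}_M}
\newcommand{\eps}{\varepsilon}

\title{Replicate or Forward: Memory and Communication in Distributed Data
  Streams with Deletions or Duplicates}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Replicate or Forward}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
  A reservoir sample can be split over $p$ processors and still be maintained
  with very little communication. We ask which other streaming problems allow
  this. For streams with deletions, we give a normal form that applies to every
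  problem. Suppose that a randomized algorithm keeps $S$ bits per processor
  between mini-batches of $b$ updates to $D$ keys, communicates $V\geq 1/D$ bits
  per processor and batch on average, and is correct on streams of sufficiently
  large polynomial length. Then the problem is also solved, with slightly larger
  error, by a (non-uniform) linear sketch in which $\Oh{S+V}$ counters are
  replicated on all processors and each key affects the other counters only with
  probability $\Oh{V/b}$. If $V$ does not exceed the total memory, this sketch
  runs within the original resource bounds up to a logarithmic factor on a
  machine with a coordinator. Without one, it may need $p$ times more
  communication. For sampling with deletions and for $\ell_q$ norms with $q>2$,
  we derive trade-offs that are tight up to polylogarithmic factors without any
  coordinator. For insertion-only streams, we prove a dichotomy for all problems
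  that ignore duplicates. In particular, if keys may repeat, sampling $k$
  distinct keys requires $S+V=\Om{k}$ or $V=\Om{b}$.
\end{abstract}

\section{Introduction}

There are two standard ways to maintain a large summary of a data stream on $p$
processing elements (PEs). One can \emph{replicate} the summary and merge the
copies when a query arrives. This needs no communication in between, but the
summary has to fit on a single PE, however many PEs there are. Or one can
partition the summary and \emph{forward} each update to the PE that is
responsible for it. This pools the memory of all PEs, but it sends the entire
stream over the network.

H\"ubschle-Schneider and Sanders~\cite{HS19} showed that reservoir sampling
escapes this choice. On balanced random inputs, their algorithm stores roughly a
$1/p$ fraction of the sample on each PE and exchanges only polylogarithmically
many words per mini-batch. They offer it as evidence for the usefulness of their
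model of fully distributed streaming. It is natural to ask how far this reaches:
\emph{which streaming problems can pool the memory of many PEs without paying
communication proportional to the stream?}

We answer this question for streams with deletions, under the assumption that the
algorithm must handle streams of a large polynomial length. The only possibility
is to \emph{sample the keys}. Suppose that an algorithm uses $S$ bits per PE,
$\Stot$ bits in total, and $V$ bits of communication per PE for a batch of $b$
updates. We turn it into one of the following form (\cref{thm:main}). A random
set $K$ of keys is fixed in advance, containing each key with probability
$\Oh{V/b}$. Updates to keys in $K$ are forwarded to a linear sketch with
$\Oh{\Stot}$ counters. All other updates go into a replicated linear sketch with
$\Oh{S+V}$ counters. Here $V$ is rounded up to one over the number of keys, and
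the sketch matrices need not be efficiently computable. The original algorithm
may use arbitrary interaction, adaptive thresholds, caches, or nonlinear
encodings, and the problem may be any exact, approximate, promise, or sampling
problem.

On machines with a coordinator, this characterizes the achievable triples
$(S,\Stot,V)$ with $V\leq\Stot$ up to the word size (\cref{cor:equiv}). On fully
distributed machines, the condition remains necessary, and it is sufficient up to
a further factor $p$ in $V$. That factor disappears in our applications, which
are summarized in \cref{tab:results}. The last row of the table comes from a
separate dichotomy for insertion-only streams (\cref{thm:dup}). The first and last
rows show that the efficiency of distributed reservoir sampling depends on two
features of its input: items are never deleted, and they never repeat.

\begin{table}[t]
  \caption{Every algorithm with small constant error has $S+V$ at least as large
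    as the second column or $V$ at least as large as the third. The first two
    rows assume polynomially long streams and are matched up to polylogarithmic
    factors by fully distributed algorithms. The last row needs only $3D$
    batches. See the theorems for the ranges of the parameters.}
  \label{tab:results}
  \centering\small
  \begin{tabular}{llll}
    \hline
    Problem & $S+V$ & or $V$ & \\
    \hline
    $k$ of at least $m$ live keys, with deletions
      & $\Om{k/\log(2m)}$ & $\Om{bk/m}$ & \cref{thm:sample}\\
    $\ell_q$ norm ($q>2$), with deletions
      & $\Om{D^{1-2/q}}$ & $\Om{b}$ & \cref{thm:norm}\\
    $k$ distinct keys, insertions only
      & $\Om{k}$ & $\Om{b}$ & \cref{thm:dup}\\
    \hline
  \end{tabular}
\end{table}

\subsection{Mini-Batch Model}\label{model}

We use the model of~\cite{HS19} and make its memory bound explicit. A stream
consists of $n$ \emph{mini-batches}, in each of which every PE receives at most
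$b$ updates. A PE has unlimited workspace while it processes a batch, but it
keeps only a \emph{state} of $S\geq1$ bits from one batch to the next. In a
\emph{fully distributed} machine, the total memory is $\Stot=pS$. We also
consider machines with a \emph{coordinator}, an additional PE without input whose
memory is added to $\Stot$ and need not be bounded by $S$.

An algorithm has \emph{volume} $V$ if, for every stream and every PE other than
the coordinator, the expected number of bits that this PE sends and receives
during the $n$ batches is at most $Vn$. Thus $V$ is an average and may be less
than one. After the last batch, the answer is computed from the states of all
PEs. We do not charge for this step. Our lower bounds therefore also hold for
bottleneck communication volume and for algorithms that answer after every batch.

\subsection{Problem Definition}\label{def}

An update inserts or deletes one copy of a \emph{key} from $1..D$, where
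$1..D=\{1,\ldots,D\}$. Counts never become negative. Let $x_j$ be the final count
of key $j$, and call $j$ \emph{live} if $x_j>0$. An algorithm only has to be
correct if $x$ lies in $\XM=\{x\in\mathbb{N}^D:\|x\|_1\leq M\}$. Intermediate
counts are bounded only by the length of the stream.

A \emph{problem} assigns to every $x\in\XM$ a nonempty convex set
$\mathcal{P}(x)$ of acceptable distributions of the answer. For an approximation
problem, these are the distributions supported on valid answers. For a sampling
problem, there is just one, and if $x$ violates a promise, all distributions are
acceptable. An algorithm has \emph{error} $\eps$ if, on every stream with final
vector $x\in\XM$, the distribution of its answer is within total variation
distance $\eps$ of $\mathcal{P}(x)$. By convexity, the same then holds for a
random stream with final vector $x$ that is independent of the algorithm's random
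choices.

\section{Related Work}\label{rel}

\subparagraph*{Distributed Streams.}
Sublinear communication volume per PE was put forward as a design goal by Sanders
et al.~\cite{SSM13}. Sampling from distributed streams has been studied with a
coordinator~\cite{CMYZ12,JSTW19} and without one~\cite{HS19}. Most lower bounds
in this area, such as those of Woodruff and Zhang~\cite{WZ12}, give the sites
unlimited memory. They cannot capture the cost of pooling memory, since a site
could simply store its input. Trade-offs between space and communication go back
to Lam et al.~\cite{LTT92}. The closest one for streams is due to Huang et
al.~\cite{HYZ12}, who bound the product of communication and space per site for
tracking frequencies. Like them, we treat consecutive pieces of one PE's stream as
separate players. We are not aware of an earlier result that describes the
trade-off for all problems.

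\subparagraph*{Streaming Algorithms as Linear Sketches.}
Following Ganguly~\cite{Gan08}, Li, Nguyen and Woodruff~\cite{LNW14} showed that
a sequential algorithm for streams with deletions can be replaced by a linear
sketch, provided that it handles extremely long streams. Ai et al.~\cite{AHLW16}
extended this to nonnegative counts. Polynomial length suffices for modular
updates, as shown by Hosseini, Lovett and Yaroslavtsev~\cite{HLY19}, and for
integer updates, as shown recently by Jiang, Liu and Yu~\cite{JLY26}. Kallaugher
and Price~\cite{KP20} proved that such equivalences can fail if the length of the
stream or the intermediate counts are tightly restricted.

Applied to a whole machine, these theorems give a sketch of size about $\Stot$
and say nothing about communication. For $p=1$, \cref{thm:main} is a statement of
this known kind, and we claim no novelty for that case. Our contribution is that
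communication determines the \emph{shape} of the sketch: the columns of all but
an $\Oh{V/b}$ fraction of the keys have rank $\Oh{S+V}$.

\subparagraph*{Techniques.}
We take from~\cite{HLY19,JLY26} the plan of inserting random noise, conditioning
on what the algorithm remembers, and deleting the noise again. They analyze the
noise by Fourier methods. We use entropy, in the spirit of Kaimanovich and
Vershik's work on random walks~\cite{KV83}, and greedily chosen dissociated sets,
a standard tool in additive combinatorics~\cite{Cha02}. The step that produces
the set $K$ is a greedy pass over blocks that may contain only a small fraction of
the keys (\cref{lem:greedy}). \Cref{dup} combines the information-theoretic proof
of the disjointness bound~\cite{BJKS04} with symmetrization~\cite{PVZ12}.

\section{Preliminaries}\label{prel}

\subparagraph*{Machine Model.}
All PEs know the number of the current batch and a shared random seed $\omega$
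with finitely many values. Given $\omega$, they are deterministic. The seed and
the program do not count towards memory. A batch is processed in a fixed number
of synchronous steps, in which the PEs may exchange any number of messages. This
includes the single-ported machines of~\cite{HS19}. Messages are self-delimiting
and have a header that names the sender, receiver, batch, and step. Headers count
towards the volume, so timing conveys no free information. The \emph{trace} of a
PE is the concatenation of the messages it sends and receives. A \emph{word} has
$\Theta(\log(2DMnp))$ bits, and $\Ot{\cdot}$ hides powers of the word size.

\subsection{Information and Distance}\label{prel:info}

Logarithms are binary. We write $H$ for entropy, $I$ for mutual information,
$\KL$ for relative entropy, $\TV$ for total variation distance, and $h$ for the
Hellinger distance, $h^2(\mu,\nu)=1-\sum_z\sqrt{\mu(z)\nu(z)}$. We use the
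following standard facts~\cite{CT06,BJKS04}.
\begin{enumerate}
\item Entropy is at most the expected length of any prefix-free code. Hence a
  random binary string of expected length $\lambda$ has entropy at most
  $2\lambda+1$.
\item If $X_1,\ldots,X_N$ are independent, then
  $\sum_i I(X_i;Y)\leq I(X_1,\ldots,X_N;Y)$.
\item $\TV(\mu,\nu)\leq\sqrt{\KL(\mu\|\nu)}$ (Pinsker's inequality).
\item $h$ is a metric, $\TV\leq\sqrt2\,h$, and $h^2$ is subadditive over product
  distributions. If $u$ is a fair bit and $Y$ has distribution $\mu_u$, then
  $I(u;Y)\geq h^2(\mu_0,\mu_1)$.
\item If $\Pi_{uv}$ is the distribution of the transcript of a two-party protocol
  on input bits $u$ and $v$, with public coins included in the transcript, then
  $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$ (the cut-and-paste lemma).
\end{enumerate}
Moreover, for all distributions $\mu,\nu$ and every set $K$,
\begin{equation}\label{eq:dv}
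  \nu(K)\leq 2\bigl(\mu(K)+\KL(\mu\|\nu)\bigr).
\end{equation}
To see this, apply $\KL(\mu\|\nu)\geq\E_\mu f-\log\E_\nu 2^f$ to $f=-1_K$, and
use $-\log(1-\nu(K)/2)\geq\nu(K)/2$.

\subsection{Split Sketches}\label{prel:split}

A \emph{split sketch} is a random choice, independent of the input, of
\begin{itemize}
\item a set $K\subseteq1..D$ of \emph{forwarded} keys,
\item a matrix $A$ with entries in $\{-1,0,1\}$ whose columns in $K$ are zero,
  and some of whose columns form an identity matrix of full height,
\item a matrix $C$ with entries in $\{-1,0,1\}$ whose columns outside $K$ are
  zero, and
\item a randomized decoder that computes an answer from $Ax$ and $Cx$.
\end{itemize}
It has \emph{parameters} $(r,R,\gamma)$ if the expected numbers of rows of $A$
and $C$ are at most $r$ and $R$, and $\prob{j\in K}\leq\gamma$ for every key $j$.
Its error is defined as for algorithms. Each PE can maintain $Ax$ for its own
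updates, so only updates to keys in $K$ have to cross the network.

\section{A Normal Form for Streams with Deletions}\label{main}

The idea is to feed one PE a long sequence of short random blocks and to watch its
states and messages. Each block reveals few bits to us. If a block contained many
keys whose counts the machine tracks independently of each other, it would have to
reveal a bit for each of them. So a few keys from the block explain almost all
others in it. Since the keys of the block are random, the same few keys explain
most of the universe. They become the rows of $A$, and the keys they do not
explain form $K$.

\begin{theorem}\label{thm:main}
  There is an absolute constant $c$ with the following property. Let
  $0<\delta<1$, $V\geq1/D$, and $n\geq(2DMSb/\delta)^c$. Suppose that a problem
  is solved with error $\eps$ on streams of $n$ batches by an algorithm with
  memory $S$ per PE, total memory $\Stot$, and volume $V$, with or without a
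  coordinator. Then it is solved with error $\eps+\delta$ by a split sketch with
  parameters
  \[
    r=25(S+V),\qquad R=2\Stot+2,\qquad \gamma=100\,V/b .
  \]
\end{theorem}

\Cref{main:warm} describes the random stream. \Cref{main:vis} defines which
changes to the counts the machine can notice, and \cref{main:greedy} finds the
explaining keys. We assemble the sketch in \cref{main:proof} and show how to run
it in \cref{main:run}.

\subsection{The Warm-Up}\label{main:warm}

Fix a distribution $\nu$ on the keys, and let
\[
  \eta=\delta/(2M),\qquad \ell=\lceil S/V\rceil,\qquad \ell'=\lceil D/b\rceil .
\]
Then $1\leq S\leq V\ell\leq S+V$ and $\ell,\ell'\leq SD$. We choose $c$ so that
the assumption on $n$ implies
\begin{equation}\label{eq:n}
  n\geq 10\,SD\cdot(4SDb/\eta)^2\cdot D\log(nb+1).
\end{equation}

Only PE~1 receives updates.\footnote{This is just for convenience. The proof is
unchanged if the other PEs receive fixed updates that cancel within each batch.}
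A \emph{block} is a sequence of \emph{slots}, $b$ per batch. Slot $t$ has a key
$Z_t$ and an independent fair bit $B_t$. It inserts $Z_t$ if $B_t=1$ and is empty
otherwise. There are two kinds of blocks.
\begin{itemize}
\item A \emph{sparse} block has $\ell b$ slots in $\ell$ batches. Its keys are
  drawn independently from $\nu$.
\item A \emph{dense} block has $D$ slots in $\ell'$ batches, and $Z_t=t$.
\end{itemize}
The \emph{warm-up} consists of $N_1=\lfloor n/(5\ell)\rfloor$ sparse blocks
followed by $N_2=\lfloor n/(5\ell')\rfloor$ dense blocks, all independent. We have
$N_1\geq n/(10\ell)$ and $N_2\geq n/(10\ell')$. Let $U_i=(Z,B)$ denote the keys
and bits of block $i$, let $X_i\in\mathbb{N}^D$ be the vector it inserts, and let
$Y=\sum_iX_i$.

For $x\in\XM$, we can complete the warm-up to a stream with final vector $x$. For
each key $j$ in turn, the \emph{completion} inserts or deletes $|x_j-Y_j|$
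copies, and it ends with empty batches. It depends only on the vector $x-Y$, and
no count becomes negative. It fits into the remaining batches, because there are
at least $3n/5$ of them and $\|x-Y\|_1\leq M+2nb/5\leq3nb/5$.

Run the algorithm on the warm-up. For a sparse block, let $\tau_i$ consist of the
states of PE~1 before and after the block and its trace during the block. For a
dense block, let $\tau_i$ consist of the states of all PEs before and after the
block. The \emph{record} $\tau$ consists of $\omega$ and all $\tau_i$. It
determines the state of the machine at the end of the warm-up.

\begin{lemma}\label{lem:record}
  Given $\tau$, the $U_i$ are independent. The average of $I(U_i;\tau)$ is at most
  $23V\ell$ over the sparse blocks and at most $2\Stot$ over the dense blocks.
\end{lemma}
\begin{proof}
  Fix a record that occurs with positive probability. Call a value $u$ of a
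  sparse block \emph{compatible} if PE~1, started in the recorded state with
  input $u$ and given the incoming messages of the trace, sends exactly the
  outgoing messages of the trace and ends in the recorded state. Call a value of a
  dense block compatible if it takes the machine from the first recorded state to
  the second. Compatibility depends only on $\omega$ and $\tau_i$.

  Given $\omega$, the blocks produce this record if and only if each is
  compatible. Necessity is clear. For sufficiency, compare with some run that
  produces the record. During the sparse blocks, the behavior of the other PEs
  depends only on $\omega$ and the messages of PE~1. By induction over the steps,
  it is the same in both runs, and so is the trace of PE~1. Thus both runs enter
  the dense blocks in the same state, and compatibility keeps their states equal
  at all later block boundaries.

  Conditioning on $\tau$ therefore restricts each $U_i$ separately to its
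  compatible values. This proves independence, and it shows that
  $I(U_i;\tau)=I(U_i;\tau_i\mid\omega)\leq H(\tau_i)$. For a dense block, this is
  at most $2\Stot$. The warm-up is a prefix of a legal stream, so the expected
  length of the trace, averaged over the sparse blocks, is at most
  $Vn/N_1\leq10V\ell$. The average of $H(\tau_i)$ over these blocks is thus at
  most $2S+20V\ell+1\leq23V\ell$.
\end{proof}

\subsection{Visible and Invisible Changes}\label{main:vis}

For $v\in\mathbb{Z}^D$, define the \emph{visibility} $d(v)$ as the total variation
distance between the distributions of $Y+v$ and $Y$, both conditioned on $\tau$.
The function $d$ depends on $\tau$. Since total variation distance is invariant
under translation,
\[
  d(-v)=d(v)\qquad\text{and}\qquad d(u+v)\leq d(u)+d(v).
\]
We show that the record determines a typical block up to an almost invisible
change.

\begin{lemma}\label{lem:center}
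  For every block $i$, there is a vector $\xi_i$ determined by $\tau$ such that
  $\eps_i=\prob{d(X_i-\xi_i)>\eta/2}$ has average at most $1/(SDb)$ over the
  sparse blocks, and also over the dense blocks.
\end{lemma}
\begin{proof}
  Let $\iota_i=I(X_i;Y\mid\tau)$. By conditional independence,
  $\sum_i\iota_i\leq H(Y)\leq D\log(nb+1)$.

  Condition on $\tau$. Let $\mu$ be the distribution of $Y$, and let $\mu_u$ be
  that of $(Y-X_i)+u$. As $Y-X_i$ is independent of $X_i$, $\mu_u$ is the
  distribution of $Y$ given $X_i=u$. Adding the independent vector $X_i$ to two
  random vectors cannot increase their distance, so
  \[
    d(u-u')\leq\TV(\mu_u,\mu_{u'})\leq\TV(\mu_u,\mu)+\TV(\mu_{u'},\mu).
  \]
  Let $\xi_i$ minimize $\TV(\mu_u,\mu)$ over the possible values $u$ of $X_i$.
  Then $d(X_i-\xi_i)\leq2\,\TV(\mu_{X_i},\mu)$.

  Now take expectations over $X_i$ and $\tau$. Pinsker's and Jensen's inequalities
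  give $\E\,d(X_i-\xi_i)\leq2\sqrt{\iota_i}$, and Markov's inequality gives
  $\eps_i\leq4\sqrt{\iota_i}/\eta$. There are at least $n/(10SD)$ blocks of each
  kind. By concavity of the square root, the average of $\eps_i$ over either kind
  is at most $(4/\eta)\sqrt{10SD\cdot D\log(nb+1)/n}$. By~\eqref{eq:n}, this is at
  most $1/(SDb)$.
\end{proof}

\subsection{Explaining Most Keys by a Few}\label{main:greedy}

Let $e_j$ be the $j$-th unit vector. A set $\Lambda$ of keys \emph{explains} key
$j$ if $d(e_j-a)\leq\eta$ for some $a\in\{-1,0,1\}^D$ that is zero outside
$\Lambda$. Every set explains its own members, and enlarging a set only adds to
the keys it explains.

Consider a block $i$ with $L$ slots. We pass over its keys, starting with
$\Lambda_0=\emptyset$. For $t=1,\ldots,L$, let $K_t$ be the set of all keys in
$1..D$ that $\Lambda_{t-1}$ does not explain. If $Z_t\in K_t$, we call slot $t$
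\emph{new} and set $\Lambda_t=\Lambda_{t-1}\cup\{Z_t\}$. Otherwise,
$\Lambda_t=\Lambda_{t-1}$. Observe that $K_t$ is determined by $\tau$ and the
earlier keys $Z_{<t}$.

\begin{lemma}\label{lem:greedy}
  For every block, $\E|\Lambda_L|\leq I(U_i;\tau)+1+\eps_iL$. For a sparse block,
  also
  \[
    \sum_{t=1}^L\E\,\nu(K_t)\leq2\bigl(I(U_i;\tau)+1+\eps_iL\bigr).
  \]
\end{lemma}
\begin{proof}
  Let $T$ be the set of new slots. It is determined by $(\tau,Z)$. Its slots have
  distinct keys, and $|T|=|\Lambda_L|$.

  Fix $\tau$ and $Z$, and consider two different bit vectors that agree outside
  $T$. Let $X$ and $X'$ be the vectors they insert, and let $t$ be the last slot
  in which they differ. Then $X-X'=\pm(e_{Z_t}-a)$ for some $a\in\{-1,0,1\}^D$
  that is zero outside $\Lambda_{t-1}$. Since $t$ is new, $d(X-X')>\eta$. So at
  most one of $X$ and $X'$ is within visibility $\eta/2$ of $\xi_i$.

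  This gives a prefix-free code for $B$, given $(\tau,Z)$. One bit says whether
  $d(X_i-\xi_i)\leq\eta/2$. If so, we write down only the bits outside $T$, which
  determine the others. If not, we write down all $L$ bits. Hence
  $H(B\mid\tau,Z)\leq1+L-\E|T|+\eps_iL$. As $H(B\mid Z)=L$, we obtain
  \begin{equation}\label{eq:T}
    \E|T|\leq I(B;\tau\mid Z)+1+\eps_iL .
  \end{equation}
  The first claim follows from $I(U_i;\tau)=I(Z;\tau)+I(B;\tau\mid Z)$.

  For the second claim, we must account for the dependence between $K_t$ and $Z_t$
  through the record. Let $\mu_t$ be the distribution of $Z_t$ given
  $(\tau,Z_{<t})$. Then $\E\,\mu_t(K_t)=\prob{t\in T}$. Since $Z_t$ has
  distribution $\nu$ and is independent of $Z_{<t}$, we also have
  $\E\,\KL(\mu_t\|\nu)=I(Z_t;\tau\mid Z_{<t})$. Applying~\eqref{eq:dv} and summing
  over $t$ with the chain rule yields
  \[
    \sum_t\E\,\nu(K_t)\leq2\bigl(\E|T|+I(Z;\tau)\bigr).
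  \]
  Now substitute~\eqref{eq:T}.
\end{proof}

\subsection{Assembling the Sketch}\label{main:proof}

\begin{proof}[Proof of \cref{thm:main}]
  \emph{The matrices.}
  Draw a seed and a warm-up, and compute the record $\tau$. Choose a sparse block
  and one of its slots $t$ uniformly at random, and let $\Lambda=\Lambda_{t-1}$ and
  $K=K_t$. Also choose a dense block uniformly at random, and let $\Lambda'$ be its
  final set. Every key occurs in a dense block, so $\Lambda'$ explains all keys.

  For each key $j$, choose $\varphi_j\in\{-1,0,1\}^D$ with
  $d(e_j-\varphi_j)\leq\eta$. For $j\notin K$, take it to be zero outside
  $\Lambda$, with $\varphi_j=e_j$ if $j\in\Lambda$. For $j\in K$, take it to be zero
  outside $\Lambda'$. The matrix $A$ has rows indexed by $\Lambda$ and columns
  $\varphi_j$ for $j\notin K$. The matrix $C$ has rows indexed by $\Lambda'$ and
  columns $\varphi_j$ for $j\in K$. All other columns are zero.

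  Every block has at most $SDb$ slots. By \cref{lem:record,lem:center,lem:greedy},
  \[
    \E|\Lambda|\leq23V\ell+2\leq25(S+V),\qquad
    \E|\Lambda'|\leq2\Stot+2,\qquad
    \E\,\nu(K)\leq\frac{2(23V\ell+2)}{\ell b}\leq\frac{50V}{b}.
  \]

  \emph{The decoder.}
  Given $Ax$ and $Cx$, the decoder takes the lexicographically first $x'\in\XM$
  with $Ax'=Ax$ and $Cx'=Cx$. It draws a fresh vector $Y'$ from the distribution of
  $Y$ given $\tau$. It then simulates the machine, with the seed and the state
  recorded in $\tau$, on the completion for the vector $x'-Y'$, and returns the
  answer.

  Let $z=x-x'$. From $Az=0$ and $Cz=0$ we get $\sum_jz_j\varphi_j=0$. Therefore
  \[
    d(z)=d\Bigl(\sum_jz_j(e_j-\varphi_j)\Bigr)\leq\eta\|z\|_1\leq2M\eta=\delta .
  \]
  So for every outcome of the choices that define the matrices, the distributions
  of $x'-Y'$ and $x-Y'$ have distance at most $\delta$. Suppose that the decoder
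  used $x-Y'$. Since $(\tau,Y')$ is distributed like $(\tau,Y)$, its answer would
  be distributed like that of the algorithm on the warm-up followed by the
  completion to $x$. This stream is independent of $\omega$, so that distribution
  is within $\eps$ of $\mathcal{P}(x)$. Hence the sketch has error at most
  $\eps+\delta$.

  \emph{From $\nu$ to every key.}
  Consider all split sketches with error at most $\eps+\delta$ and the stated
  bounds $r$ and $R$. Let $\mathcal{Q}$ be the set of their vectors
  $(\prob{j\in K})_{j\in1..D}$. Choosing at random between two such sketches gives
  another one, so $\mathcal{Q}$ is convex. Suppose that $\mathcal{Q}$ is disjoint
  from the open convex set $\{g\in\mathbb{R}^D:g_j<100V/b\text{ for all }j\}$. A
  separating hyperplane has a nonnegative normal, which we can scale to a
  distribution $\nu$. Then $\sum_j\nu(j)g_j\geq100V/b$ for all $g\in\mathcal{Q}$.
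  This contradicts the construction above for this $\nu$.
\end{proof}

\subsection{Running a Split Sketch}\label{main:run}

\begin{theorem}\label{thm:run}
  Let $\delta>0$ be a constant and $r,R\geq1$. A split sketch with parameters
  $(r,R,\gamma)$ and error $\eps$ can be run with error $\eps+\delta$ in each of the
  following ways, with all costs in words.
  \begin{enumerate}
  \item With a coordinator of memory $\Oh{r+R}$, memory $\Oh{r}$ per PE, and
    volume $\Oh{\gamma b}$.
  \item With a coordinator of memory $\Oh{r+R}$, memory $\Oh{1}$ per PE, and
    volume $\Oh{r+\gamma b}$.
  \item Fully distributed, with memory $\Oh{r+R/p}$ per PE and volume
    $\Oh{p\gamma b}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The seed selects the sketch. If $A$ has more than $2r/\delta$ rows or $C$ has
  more than $2R/\delta$ rows, we give up, which happens with probability at most
  $\delta$. The entries of $Ax$ and $Cx$ have absolute value at most $M$, so all
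  counters can be kept modulo $2M+1$.

  In the first variant, each PE applies $A$ to its own updates and sends the
  updates to keys in $K$ to the coordinator, which applies $C$. These are at most
  $\gamma b$ updates per batch in expectation. In the second variant, each PE also
  hands over its $A$-counters at the end of every batch. In the third, the rows of
  $C$ are divided among the PEs, and updates to keys in $K$ are sent to all of
  them. In each case, $Ax$ is the sum of the stored copies.
\end{proof}

We now combine \cref{thm:main,thm:run}, using the first variant if $V\leq S$ and
the second otherwise.

\begin{corollary}\label{cor:equiv}
  Under the assumptions of \cref{thm:main}, with constant $\delta$ and
  $V\leq\Stot$, the algorithm can be replaced by a split sketch with error
  $\eps+2\delta$ that runs on a machine with a coordinator using $\Oh{S}$ words per
  PE, $\Oh{\Stot}$ words in total, and a volume of $\Oh{V}$ words.
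\end{corollary}

Observe that $Cx$ is determined by the counts of the keys in $K$, and that
$\E|K|\leq\gamma D$. Storing these counts explicitly removes the dependence on the
total memory.

\begin{corollary}\label{cor:pool}
  Under the assumptions of \cref{thm:main}, the problem is solved with error
  $\eps+\delta$ by a linear sketch with $\Oh{S+V+DV/b}$ counters in expectation.
  This is $\Oh{S}$ if $V=1/D$, and $\Oh{S+V}$ if $b\geq D$.
\end{corollary}

Thus, if each PE communicates at most $n/D$ bits over the whole stream, then $p$
PEs together solve nothing that one PE with $\Oh{S}$ counters cannot solve, no
matter how large $p$ is.

\section{Trade-Offs for Sampling and Norms}\label{app}

In this section, algorithms have error at most $1/4$, and $n$ is as in
\cref{thm:main} for $\delta=1/8$. The resulting split sketch has error at most
$3/8$. If $V<1/D$, we apply the theorem with $V=1/D$. Since $S\geq1$, this changes
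the left-hand sides of \eqref{eq:sample} and \eqref{eq:norm} below by at most a
constant factor.

\subsection{Reservoir Sampling with Deletions}\label{app:sample}

We are promised that at least $m$ keys are live, and we ask for a uniform sample
of $k\leq m$ of them without replacement.

\begin{theorem}\label{thm:sample}
  Let $D\geq2m$ and $M\geq m$. Every algorithm that outputs $k$ distinct live keys,
  with any distribution, satisfies
  \begin{equation}\label{eq:sample}
    (S+V)\log(2m)+Vm/b=\Om{k}.
  \end{equation}
  Conversely, a uniform sample can be maintained on a fully distributed machine
  with $S=\Ot{k}$ and $V=0$, or with $S=\Ot{1+k/p}$ and $V=\Ot{k\min(1,b/m)}$.
\end{theorem}
\begin{proof}
  Group the keys $1..2m$ into $m$ pairs. Let $x$ contain one copy of one key from
  each pair, chosen by $m$ fair bits. Condition on the randomness of the split
  sketch and its decoder. The answer is a function of $Ax$ and the counts of the
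  keys in $K$. These have conditional entropy at most $r\log(2m+1)+2\gamma m$. With
  probability at least $5/8$, the answer consists of $k$ live keys and so reveals
  $k$ of the bits. Encoding a success flag and the unrevealed bits shows that the
  entropy of $x$ given the answer is at most $1+m-5k/8$. Hence
  $r\log(2m+1)+2\gamma m\geq5k/8-1$, which implies~\eqref{eq:sample}.

  The upper bounds use the standard method of sampling by levels~\cite{CF14}. The
  seed gives each key a uniform priority in $(0,1]$, with enough bits to make ties
  unlikely, and a uniformly random owner among the PEs. Level
  $i\in0..\lceil\log D\rceil$ contains the keys of priority at most
  $2^{-i}\min(1,16k/m)$. Updates to keys of level~0 are sent to their owners. In
  expectation, every PE sends and receives $\Oh{bk/m}$ of them per batch.

  For each level, an owner keeps $2s$ power sums $\sum_jx_jj^t$, $0\leq t<2s$, over
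  its keys, modulo a prime larger than $D$ and $M$, where $s=\Oh{k/p+\log(2p)}$.
  These determine its keys in the level if at most $s$ of them are live. A random
  fingerprint of $\Oh{1}$ words verifies the result. Either level~0 contains all
  keys and at most $16k$ are live, or some level contains between $8k$ and $16k$
  live keys in expectation. By Chernoff bounds, with probability at least $9/10$
  this level has at least $k$ live keys and no owner has more than $s$ of them.
  From any level that all owners recover and that has at least $k$ live keys, we
  output the $k$ of smallest priority. They form a uniform sample.

  With a single owner, this is a linear sketch with $\Ot{k}$ counters. Replicating
  it gives $V=0$. Alternatively, the PEs compute this sketch for each batch, add up
  the results along a binary tree, broadcast the sum, and store a $1/p$ share of
  the counters each. This gives $S=\Ot{1+k/p}$ and $V=\Ot{k}$, which covers the
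  case $b>m$.
\end{proof}

The trade-off is therefore a step function. Up to polylogarithmic factors, raising
the memory per PE from $1+k/p$ towards $k$ saves no communication, until the whole
sample fits on one PE and none is needed. The lower bound also applies to weighted
sampling.

\subsection{Norms and Frequency Moments}\label{app:norm}

\Cref{cor:pool} would suffice to prove \eqref{eq:sample} for $D=2m$. For
$\ell_q$ norms, it would only give $V=\Om{b/D^{2/q}}$, because the universe is
much larger than the sketch. The full normal form shows that a constant fraction
of the stream has to be forwarded. We use the planted-spike argument for linear
sketches~\cite{ANPW13}, and round to integers in the spirit of~\cite{GLWYZ25}.

\begin{theorem}\label{thm:norm}
  Let $2<q<\infty$ be a constant and $M\geq13D^3$. Every algorithm that
  approximates $\|x\|_q$ within a factor of two satisfies
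  \begin{equation}\label{eq:norm}
    (S+V)/D^{1-2/q}+V/b=\Om{1}.
  \end{equation}
  Conversely, with $s=D^{1-2/q}$, there are fully distributed algorithms with
  $S=\Ot{s}$ and $V=0$, and with $S=\Ot{1+s/p}$ and $V=\Ot{\min(b,s)}$.
\end{theorem}
\begin{proof}
  We may assume $D\geq576$. Let $\sigma=D^2$ and
  $\psi(t)=\max(0,\sigma-|t-\sigma|)$. Let $y\in\mathbb{N}^D$ have independent
  coordinates that take the value $t\in0..2\sigma$ with probability proportional to
  $\psi(t)^2$. We have $\sum_t\psi(t)^2\geq2\sigma^3/3$. For an integer $a$, the
  difference $\psi(t)-\psi(t-a)$ is at most $|a|$ in absolute value and is nonzero
  for at most $4\sigma$ values of $t$. So shifting a coordinate by $a$ changes its
  distribution by a squared Hellinger distance of at most $3a^2/\sigma^2$. Hence,
  for all $w\in\mathbb{Z}^D$,
  \begin{equation}\label{eq:shift}
    \TV(y+w,\,y)\leq3\|w\|_2/\sigma .
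  \end{equation}

  Let $J$ be a uniformly random key and
  $\Delta=\lceil10\sigma D^{1/q}\rceil\leq11\sigma D^{1/q}$. Both $y$ and
  $y+\Delta e_J$ lie in $\XM$. The first has norm at most $2\sigma D^{1/q}$, and the
  second has norm at least five times this bound. So the split sketch distinguishes
  them with advantage at least $1-2\cdot3/8=1/4$.

  Fix the sketch and a key $J\notin K$. Let $P$ be the orthogonal projection onto
  the row space of $A$, and let $w^*=\Delta Pe_J$. Then $Aw^*=\Delta Ae_J$, and $w^*$
  is zero on $K$. Let $\Lambda$ index the identity columns of $A$. Obtain $w$ from
  $w^*$ by rounding down the coordinates outside $\Lambda$ and then choosing those
  in $\Lambda$ so that $Aw=\Delta Ae_J$. The latter are integers and move by at most
  $D$ each, so $\|w\|_2\leq\Delta\|Pe_J\|_2+D^{3/2}$. Also $Cw=0=Ce_J$. The sketch
  of $y+\Delta e_J$ thus equals the sketch of $y+w$, and by~\eqref{eq:shift}, the
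  advantage is at most $33D^{1/q}\|Pe_J\|_2+3/\sqrt{D}$.

  Now average over $J$ and the sketch. We have $\prob{J\in K}\leq\gamma$ and
  $\E\|Pe_J\|_2^2=\E\operatorname{rank}(A)/D\leq r/D$. Therefore
  \[
    1/4\leq\gamma+33\sqrt{r/D^{1-2/q}}+1/8,
  \]
  which implies~\eqref{eq:norm}.

  For the upper bounds, Andoni et al.~\cite{AKO11} give a linear sketch with
  $\Ot{s}$ counters of which each update changes $\Oh{\log D}$. We can replicate it,
  or add it up after each batch as in the proof of \cref{thm:sample}. We can also
  distribute its counters evenly by a random assignment and send each change to the
  owner, which has volume $\Ot{b}$.
\end{proof}

\section{Insertion-Only Streams with Duplicates}\label{dup}

We now drop deletions and the bound $M$, and consider problems that \emph{ignore
duplicates}: the nonempty set of correct answers depends only on the set of keys
that have occurred. Threshold algorithms such as that of~\cite{HS19} run into a
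difficulty here. Every further copy of a sampled key passes the threshold, and a PE
that does not store this key cannot tell it from a new one. We show that no
algorithm avoids this.

Call a set $W$ of keys \emph{critical} if for every $j\in W$ there is a set $Q_j$
such that no answer is correct for both $W\cup Q_j$ and
$(W\setminus\{j\})\cup Q_j$. The \emph{breadth} $\rho$ of the problem is the largest
size of a critical set. For sampling $k\leq D$ distinct keys (all of them, if fewer
have occurred), every set of $k$ keys is critical, with $Q_j=\emptyset$. This holds
for uniform and for weighted sampling. For connectivity of a graph whose edges are
the keys, every spanning tree is critical.

\begin{theorem}\label{thm:dup}
  Consider a problem of breadth $\rho$ that ignores duplicates, on insertion-only
  streams of $n\geq3D$ batches. Every algorithm that is correct with probability at
  least $2/3$ satisfies $S+V=\Om{\rho}$ or $V=\Om{b}$. If the correct answer is
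  always unique, then $\Oh{\rho}$ words per PE suffice with $V=0$. In that case, a
  coordinator with $\Oh{\rho}$ words also suffices, with $\Oh{1}$ words per PE and a
  volume of $\Oh{\min(b,\rho)}$ words.
\end{theorem}
\begin{proof}
  Let $W$ be critical with $|W|=\rho\geq1$. For each $j\in W$, draw a fair bit $E_j$.
  If $E_j=0$, let $u_j$ be a fair bit and $v_j=0$. If $E_j=1$, let $u_j=0$ and let
  $v_j$ be a fair bit. Put $F=\{j\in W:u_j=1\}$ and $G=\{j\in W:v_j=0\}$. Then
  $F\subseteq G$, and given $G$, each of its keys lies in $F$ independently with
  probability $1/3$.

  Let $\ell=\lceil\rho/b\rceil$ and $N=\lfloor n/(3\ell)\rfloor\geq n/(6\ell)$.
  Consider the stream in which PE~1 first receives $G$ in $\ell$ batches, and then
  $N$ blocks of $\ell$ batches each. Every block contains each key of $G$
  independently with probability $1/3$.

  We derive a protocol in which Alice holds $u$ and Bob holds $v$. The seed $\omega$
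  and a uniformly random $i\in1..N$ are public. Bob draws the blocks before block $i$
  himself, simulates the machine on them, and sends Alice the state of PE~1. They
  then simulate block $i$ with content $F$, where Alice plays PE~1 and Bob plays all
  other PEs. Finally, Alice returns the state of PE~1. The protocol is defined for
  all $u$ and $v$. Under our distribution, it simulates a prefix of the stream above.
  So the trace has expected length at most $Vn/N\leq6V\ell$, and the transcript $\Pi$
  satisfies
  \begin{equation}\label{eq:cost}
    2S+12V\ell+1\geq I(u,v;\Pi\mid E,\omega,i)
      \geq\sum_{j\in W}I(u_j,v_j;\Pi\mid E,\omega,i).
  \end{equation}

  Fix $j$, and let $E_{-j}$ denote the bits $E_{j'}$ with $j'\neq j$. Given $E_{-j}$,
  Alice and Bob can draw their other coordinates privately. This yields a protocol on
  the two bits $u_j$ and $v_j$ with public coins $(\omega,i,E_{-j})$. Let
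  $\Pi_{00},\Pi_{01},\Pi_{10},\Pi_{11}$ be the distributions of its transcript,
  including these coins. Write $h_1=h(\Pi_{00},\Pi_{01})$ and
  $h_2=h(\Pi_{00},\Pi_{10})$. The term for $j$ in~\eqref{eq:cost} is at least
  $(h_1^2+h_2^2)/2$. By the triangle inequality and cut-and-paste,
  \[
    h(\Pi_{01},\Pi_{11})\leq h_1+h(\Pi_{00},\Pi_{11})
      =h_1+h(\Pi_{01},\Pi_{10})\leq2h_1+h_2 .
  \]

  Suppose that $v_j=1$, so that $j$ occurs neither in $G$ nor in Bob's blocks. After
  the protocol, Bob knows the state of the whole machine, and at least $n/3\geq D$
  batches remain. He can continue the stream with $(W\setminus\{j\})\cup Q_j$ and
  empty batches. The set of keys is then $W\cup Q_j$ if $u_j=1$, and
  $(W\setminus\{j\})\cup Q_j$ otherwise. So the answer distinguishes the two cases
  with advantage at least $1/3$. Given the transcript and the public coins, Bob's
  private choices have the same distribution in both cases. Hence
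  $\TV(\Pi_{01},\Pi_{11})\geq1/3$ and
  \[
    1/18\leq h^2(\Pi_{01},\Pi_{11})\leq(2h_1+h_2)^2\leq5(h_1^2+h_2^2).
  \]
  Every term in~\eqref{eq:cost} is therefore at least $1/180$. With
  $\ell\leq1+\rho/b$, we obtain $S+V+V\rho/b=\Om{\rho}$, which proves the lower bound.

  Now let the answer be a function $f$ of the set of keys. Write $X\sim X'$ if
  $f(X\cup Q)=f(X'\cup Q)$ for all $Q$. This relation is preserved by unions. An
  inclusion-minimal subset $X'\subseteq X$ with $X'\sim X$ is critical, so it has at
  most $\rho$ keys. Each PE can maintain such a subset of its input without
  communication. Alternatively, it sends such a subset of each batch to the
  coordinator, which maintains one for the whole stream.
\end{proof}

\section{Conclusions}\label{concl}

On polynomially long streams with deletions, every distributed algorithm can be
replaced by a replicated linear sketch together with a sample of forwarded keys.
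Lower bounds for split sketches thus become trade-offs between memory and
communication for arbitrary algorithms. For insertion-only problems that ignore
duplicates and have unique answers, the trade-off is governed by a single
combinatorial parameter.

Several questions remain open. Without a coordinator, \cref{thm:run} loses a factor
$p$, because the matrix $C$ may be dense. Closing this gap for all problems would
require understanding which sketches can be updated cheaply when their rows are
distributed. Our reduction is non-uniform and loses a factor of the word size. It
also deletes nearly everything it inserts, so it does not apply when only a small
fraction of the items is deleted, or to sliding windows. Finally, we do not have a
normal form for insertion-only problems that depend on multiplicities. It would have
to include the adaptive thresholds that make distributed reservoir sampling
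efficient.

\end{document}
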